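\documentclass{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Well-conditioned algorithms of Gram-Schmidt type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Two deterministic algorithms are given that split a $d$-dimensional symmetric, alternating, or Hermitian form exactly into orthogonal summands of dimension at most $2$, by a well-conditioned change of basis. Over a division ring with a valuation invariant under the involution, the change of basis is an isometry of the maximum norm. Over the real, complex, or quaternion numbers it distorts Euclidean lengths by a factor of at most $1+\epsilon$. The first algorithm returns it as a straight line program after $O(d^{\omega})$ exact operations, where $\omega>2$ is any feasible exponent for matrix multiplication, plus $O(d^2\log(d/\epsilon))$ operations in the Euclidean case. The second applies to division rings of finite dimension over their center. It takes parallel time $O(\log^2 d)$, or $O(\log d\,\log(d/\epsilon))$ in the Euclidean case, on polynomially many processors. These operation counts do not depend on the sizes of the entries or on the conditioning of the form.
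\end{abstract}

\maketitle

%--------------------
\section{Introduction}

Elimination finds an orthogonal basis for a form, but it can find a very poor one. Over the reals the basis can be arbitrarily close to dependent, although the spectral theorem promises one that is also orthonormal for the Euclidean norm. Over a $p$-adic field it can span the wrong lattice. Here we show that an essentially perfect basis can be found at the cost of matrix multiplication, and that in parallel it can be found faster than Wilson's algorithm \cite{Wilson} finds an unconstrained one.

Let $\Delta$ be a division ring, $\sigma$ an anti-automorphism with $\sigma^2=1$, and $s=\pm1$. A matrix $B=sB^{\sigma t}$ defines the form $b(u,v)=uBv^{\sigma t}$ on row vectors, and a change of basis $A$ replaces $B$ by $ABA^{\sigma t}$. Put $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. We measure $A$ in one of two ways.
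\begin{enumerate}
\item[(V)] \emph{Valued case.} $\Delta$ is any division ring with a valuation $|\cdot|:\Delta\to\Gamma\cup\{0\}$, where $\Gamma$ is a totally ordered abelian group. Thus $|\cdot|$ vanishes only at $0$, is multiplicative, and $|\alpha+\beta|\leq\max(|\alpha|,|\beta|)$. We assume $|\alpha^{\sigma}|=|\alpha|$ and set $\|X\|=\max|X_{ij}|$. An \emph{operation} is an arithmetic operation in $\Delta$, an application of $\sigma$, or a test $|\alpha|\leq|\beta|$.
\item[(E)] \emph{Euclidean case.} $F$ is a subfield of $\mathbb{R}$; $\Delta$ is $F$, an imaginary quadratic extension of $F$, or a definite quaternion algebra over $F$; and $\sigma$ is $F$-linear. We set $|\alpha|^2=\alpha\bar\alpha$ and let $\|X\|$ be the operator norm. An \emph{operation} is an arithmetic operation or a comparison in $F$. Square roots are not available.
\end{enumerate}
Fix $\omega$ with $2<\omega\leq3$ such that $(m\times m)$-matrices over $\Delta$ can be multiplied in $O(m^{\omega})$ operations. Implied constants may depend on $\Delta$ and $\omega$.

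\begin{thm}\label{thm:main}
There are deterministic algorithms whose input is a $(d\times d)$-matrix $B=sB^{\sigma t}$ of rank $r\geq 1$, with $d\geq2$, and in case {\rm(E)} a rational $0<\epsilon\leq1/2$, and whose output is an invertible matrix $A$ over $\Delta$ and an exact decomposition
\begin{equation}\label{eq:standard}
	ABA^{\sigma t}=B_1\oplus\cdots\oplus B_m
\end{equation}
with the following properties.

In case {\rm(V)}, $\|A\|=\|A^{-1}\|=1$, and each $B_i$ is $1\times1$ or has the shape $\left[\begin{smallmatrix}\alpha&\beta\\ s\beta^{\sigma}&\gamma\end{smallmatrix}\right]$ with $|\alpha|,|\gamma|<|\beta|$.

In case {\rm(E)}, $\|A\|,\|A^{-1}\|\leq1+\epsilon$, and each $B_i$ is $1\times1$, except that for $\sigma=1$ and $s=-1$ the nonzero blocks are multiples of $J$.
\begin{enumerate}[(i)]
\item The sequential algorithm uses $O(d^2r^{\omega-2})$ operations, plus $O((d+r^2)\log(d/\epsilon))$ in case {\rm(E)}. It gives $A$ as a straight line program, namely a product of listed matrices. The entries of $A$ can be had by adding $O(r^{\omega}\log r)$ to the bound.
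\item Suppose that $\Delta$ has finite dimension over its center, as it always does in case {\rm(E)}. The parallel algorithm gives the entries of $A$ on $d^{O(1)}$ processors, in time $O(\log^2d)$ in case {\rm(V)} and $O(\log d\,\log(d/\epsilon))$ in case {\rm(E)}.
\end{enumerate}
\end{thm}

Wilson \cite[Theorem 1]{Wilson} obtains \eqref{eq:standard}, with no bound on $A$, as a straight line program in $O(d^{\omega})$ operations and in parallel time $O(\log^3d)$. Every division ring carries the trivial valuation, and for that valuation our blocks are his after a small adjustment (Section \ref{sec:adjust}). So part (i) contains his sequential bound. Part (ii) lowers $NC^3$ to $NC^2$, even when $A$ must be an isometry, or within $d^{-O(1)}$ of one. The hypothesis on the center does not appear in \cite{Wilson}, but without some such hypothesis there is no $NC$ algorithm in this model; see Section \ref{sec:adjust}.

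For symmetric matrices over fields the bound $O(d^2r^{\omega-2})$ is due to Dumas and Pernet \cite{DP}; see also \cite{Solomonik}. Those algorithms do not control the norm of $A$. In case (V), \eqref{eq:standard} refines a Jordan splitting of a lattice; see \cite{Zemel} for existence over commutative valuation rings. The usual construction by largest pivots is cubic, and Dubey and Holenstein \cite{DH} analyze a polynomial-time reduction over $\mathbb{Z}/p^k$. Storjohann \cite{Storjohann} computes Smith forms by fast band reduction, but with unrelated row and column operations. We know of no earlier subcubic or $NC$ algorithm for the splitting over general valuation rings.

In case (E), Sobczyk \cite{Sobczyk} diagonalizes a complex Hermitian matrix deterministically in $O(d^{\omega}\log d+d^2\,\mathrm{polylog}(d/\epsilon))$ operations, following the randomized algorithm of \cite{BGKS}. Del Pia \cite{DelPia} treats rational symmetric matrices with rational rotations. These methods leave an additive error, which hides the small eigenvalues unless $\epsilon$ is tied to the condition number of $B$. Multiplicative approximations to a positive semidefinite eigendecomposition or a singular value decomposition, with polynomial operation counts independent of the entries, are given in \cite[Proposition 4.1]{DTK} using randomness and in \cite[Section 9]{ADLNV} deterministically. Theorem \ref{thm:main} reaches the cost of matrix multiplication, or $NC^2$, and its decomposition is exact for indefinite and skew forms as well.

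We borrow several tools. The reduction to tridiagonal form is the bulge chasing of Schwarz \cite{Schwarz}, in the block form of Sch\"onhage \cite{Schonhage} that is also used in \cite{Sobczyk}. Section \ref{sec:valued} adapts Mulmuley's device of weighting a matrix by powers of an indeterminate \cite{Mulmuley}; the link between $p$-adic eigenvalues and Smith forms is studied in \cite{EG}. Section \ref{sec:euclid} uses Cuppen's divide and conquer method \cite{Cuppen} with the recomputed weights of Gu and Eisenstat \cite{GE}. What we add is a way to read a whole sequence of largest pivots from characteristic polynomials, a deflation rule that makes divide and conquer independent of scale, and a passage from approximate singular vectors to an exact decomposition that treats all $\sigma$ and $s$ together.

As in \cite{Wilson}, we count exact operations. Unlike \cite{DTK,ADLNV}, we do not bound the bit lengths of the numbers, and we do not analyze rounding. The parallel algorithm is not claimed to be work-optimal. It stores elements of $\Delta$ by their coordinates in a fixed basis over the center (over $F$ in case (E)). Through the regular representation, inverses and ranks over $\Delta$ then take time $O(\log^2d)$ on $d^{O(1)}$ processors, by the algorithms of Berkowitz \cite{Berkowitz} and Mulmuley \cite{Mulmuley}.

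%----------------------------
\section{Sch\"onhage's method}\label{sec:tri}

We begin by reducing $B$ to a nonsingular tridiagonal matrix, in both cases at once.

In case (V), an \emph{isometry} is an invertible $Q$ with $\|Q\|=\|Q^{-1}\|=1$. Isometries form a group. It contains the permutation matrices, the unitriangular matrices of norm $1$, and (by elimination) all $Q$ with $\|Q-I\|<1$.

In case (E), estimates are made over $\Delta\otimes_F\mathbb{R}$, which is $\mathbb{R}$, $\mathbb{C}$, or $\mathbb{H}$. Let $X^*=\bar X^t$ and $\langle u,v\rangle=uv^*$. For positive definite matrices write $X\approx_{\theta}Y$ if $e^{-\theta}Y\leq X\leq e^{\theta}Y$. This relation respects sums and the maps $X\mapsto QXQ^*$, and the errors add along a chain. A square matrix $Q$ is a \emph{$\theta$-isometry} if $QQ^*\approx_{\theta}I$. Since $\sigma$ preserves minimal polynomials over $F$, it preserves absolute values and real parts and commutes with conjugation. From $\|X\|=\sup|uXv^{\sigma t}|$, taken over unit vectors, we get $\|X^{\sigma t}\|=\|X\|$. So if $Q$ is a $\theta$-isometry then so is $Q^{\sigma t}$.

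We work with the precision $\eta=(\epsilon/d)^C$, where $C$ is a sufficiently large even constant. The symbol $O^*$ hides a factor $d^{O(1)}$ that is independent of $C$. Put $\ell=\log(d/\epsilon)$ in case (E) and $\ell=0$ in case (V). Call a matrix \emph{good} if it is an isometry in case (V), or an $O^*(\eta)$-isometry in case (E).

The first lemma is the usual recursive elimination; compare \cite{JPS}.

\begin{lem}\label{lem:echelon}
Given an $(m\times k)$-matrix $X$ of rank $r\geq1$, in $O(mkr^{\omega-2})$ operations one can find a permutation matrix $\Pi$ and a lower unitriangular $L$, equal to $I$ outside its first $r$ columns, such that $L^{-1}\Pi X$ is in row echelon form. In case {\rm(V)}, $\|L\|=1$.
\end{lem}
\begin{proof}
For a single nonzero column, pivot on a largest entry. Otherwise treat the left half of the columns, of rank $r_1$ say, apply the result to the right half in $O(mkr_1^{\omega-2})$ operations, and treat the last $m-r_1$ rows of the right half. The entries of $L$ are the multipliers from the single columns. At depth $j$ there are at most $2^j$ calls, of width $O(k/2^j)$, and their ranks sum to at most $r$. By concavity they cost $O(mk(r/2^j)^{\omega-2})$ together. Sum over $j$ and add $O(mk)$ for the single columns.
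\end{proof}

In particular inverses cost $O(m^{\omega})$. We use three further routines.

\emph{Block elimination.} Let $M=sM^{\sigma t}$ be an $(m\times m)$-matrix whose indices are cut into consecutive blocks. For a block $a$, let $<$ denote the indices before it, and suppose that each $M_{<<}$ is invertible. There is a unique block lower unitriangular $A$ with $AM$ block upper triangular. Its block row $a$ is
\begin{equation}\label{eq:block}
	\begin{bmatrix}-M_{a<}M_{<<}^{-1}&I&0\end{bmatrix}.
\end{equation}
By symmetry $AMA^{\sigma t}$ is block diagonal, with blocks $M_{aa}-M_{a<}M_{<<}^{-1}M_{<a}$. Formula \eqref{eq:block} takes parallel time $O(\log^2m)$. Sequentially, first eliminate with only three parts: the block containing the middle index, everything before it, and everything after it. Then recurse on the two outer parts. This takes $O(m^{\omega})$ operations.

\emph{Orthonormalization}, in case (E). The largest absolute value of an $F$-coordinate of $0\neq v\in\Delta^m$ gives $\|v\|$ to within a factor $O(\sqrt m)$. So $O(\ell)$ steps of bisection find $0<\nu\in F$ with $\nu^2\approx_{\eta}\|v\|^2$. To \emph{normalize} $v$ is to divide it by $\nu$. Given a basis of $\Delta^m$, apply block elimination to its Euclidean Gram matrix, with blocks of size $1$, and normalize. The result is an $\eta$-isometry whose initial rows span the same subspaces as those of the basis.

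\emph{Compression.} Given an $(m\times h)$-matrix $X$ with $h\leq m\leq2h$, we find a good $Q$ such that $QX$ vanishes below row $h$. In case (V) take $Q=L^{-1}\Pi$. In case (E) orthonormalize the rows of $L^{-1}\Pi$ from last to first. The cost is $O(h^{\omega}+h\ell)$.

\medskip
\noindent\texttt{Tridiagonalize$(~B\in M_d(\Delta):B=sB^{\sigma t}~)$:}
\begin{enumerate}[(I)]
\item \textbf{[Remove the radical]} Find the rank $r$ and a matrix $X$ of $r$ independent columns of $B$. Cut the rows into blocks of size $r$, the last possibly shorter. Compress adjacent pairs of blocks of $X$, from the bottom up. If $Q$ is the product of these steps then $QBQ^{\sigma t}=T\oplus0$, with $T$ nonsingular of size $r$.
\item \textbf{[Halve the band]} Let $h$ run downwards through the powers of $2$ less than $r$. Cut $T$ into blocks of size $h$, the last possibly shorter. For $w=3$ and then $w=2$, do step (III) for each block column $j=1,2,\dots$ in turn.
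\item \textbf{[Chase]} Set $(p,q)=(j+w,j)$. While block row $p$ exists, compress the pair of blocks $(p-1,q)$, $(p,q)$, apply the resulting matrix to block row-columns $p-1$ and $p$ of $T$, and replace $(p,q)$ by $(p+w,p-1)$.
\end{enumerate}

\begin{lem}\label{lem:tri}
{\tt Tridiagonalize} finds, as a product, a good $Q$ with $QBQ^{\sigma t}=T\oplus0$, where $T$ is nonsingular and tridiagonal. It uses $O(d^2r^{\omega-2}+(d+r^2)\ell)$ operations. Multiplying out the product adds $O(r^{\omega}\log r)$ to this bound. In case {\rm(E)} a matrix $Q$ with these properties can also be found in parallel time $O(\log^2d+\ell)$.
\end{lem}
\begin{proof}
After step (I), $QX$ and hence $QB$ vanish below row $r$, which gives the stated shape. That step has $O(d/r)$ factors. Each costs $O(r^{\omega}+r\ell)$ to find and $O(dr^{\omega-1})$ to apply to a $(d\times d)$-matrix.

When the pass for $h$ begins, $T$ is block tridiagonal for the size $2h$. So for the size $h$ its blocks $(i,j)$ vanish when $|i-j|>3$. Suppose that they vanish when $|i-j|>w$, where $w\geq2$, and that the blocks $(i+w,i)$ have been cleared for $i<j$. At each step of the chase, block rows $p-1$ and $p$ vanish to the left of block column $q$, and $q\leq p-2$. The step therefore clears $(p,q)$ and disturbs no cleared block $(i+w,i)$. Outside the band it can create only $(p+w,p-1)$ and its mirror image, which the next step clears. Hence the two values of $w$ make $T$ block tridiagonal for the size $h$. The pass has $O((r/h)^2)$ steps of cost $O(h^{\omega}+h\ell)$. Since $\omega>2$, the sum over $h$ is $O(r^{\omega}+r^2\ell)$. There are $O(d^2)$ factors in all, so their product is good.

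The factors of one chase act on disjoint pairs of blocks, so their product has bandwidth $O(h)$. Multiply the $O(r/h)$ chases of a pass along a binary tree. The level with bandwidth $k$ has $O(r/k)$ products of cost $O(rk^{\omega-1})$. Thus each of the $O(\log r)$ passes is multiplied out in $O(r^{\omega})$ operations.

For the parallel claim we use the method of Lanczos. Simultaneous rank computations \emph{select}, from any list of $d^{O(1)}$ vectors, those not in the $\Delta$-span of their predecessors. Select from the rows of $B^*$ followed by the standard basis, and orthonormalize. The last $d-r$ rows annihilate $B$, so we may assume that $B$ is nonsingular. Define
\begin{equation}\label{eq:phi}
	\phi(v)=(Bv^{\sigma t})^*,\qquad\text{so that}\qquad b(u,v)=\langle u,\phi(v)\rangle .
\end{equation}
This map is $F$-linear and $\Delta$-semilinear. Compute the vectors $\phi^j(e_i)$, $0\leq j<d$, by repeated squaring, order them by $i$ and then by $j$, and select. Once a member of a chain depends on its predecessors, their span is $\phi$-invariant and the rest of that chain is discarded. So for the selected basis, $\phi$ maps the span of $v_1,\dots,v_k$ into the span of $v_1,\dots,v_{k+1}$. After orthonormalization $b(v_i,v_k)=0$ for $i>k+1$, and by symmetry the matrix of $b$ is tridiagonal.
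\end{proof}

%----------------------------
\section{Optimal and parallel methods for valuations}\label{sec:valued}

In this section we are in case (V). Let $M=sM^{\sigma t}$ have norm $\mu\neq0$. A \emph{pivot} is a set $R=\{i\}$ with $|M_{ii}|=\mu$, or a pair $R=\{i,j\}$ with $|M_{ij}|=\mu$ and $|M_{ii}||M_{jj}|<\mu^2$. A pivot always exists.

For a pair, write $M_{RR}=\left[\begin{smallmatrix}\alpha&\beta\\ s\beta^{\sigma}&\gamma\end{smallmatrix}\right]$. Clearing the row and column of $\beta$ leaves $\beta$ and $s\beta^{\sigma}-\gamma\beta^{-1}\alpha$, both of value $\mu$. So for any pivot
\begin{equation}\label{eq:pivot}
	M_{RR}=U\diag(\beta_k)\,U',\qquad U,U'\text{ isometries},\quad|\beta_k|=\mu .
\end{equation}
Hence $\|M_{RR}^{-1}\|=\mu^{-1}$. The multipliers that use $M_{RR}$ to clear the row-columns in $R$ have value at most $1$, so that step is an isometry. If a pivot pair has a diagonal entry of value $\mu$, one more such step splits it into two $(1\times1)$-blocks. Otherwise it has the shape required in Theorem \ref{thm:main}.

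\begin{proof}[Proof of Theorem \ref{thm:main}(i) in case {\rm(V)}]
Apply {\tt Tridiagonalize}. A pivot of $T$ is one index or two adjacent ones. Clearing it involves only its neighbors on either side, so the remaining matrix is again tridiagonal. Each pivot takes $O(r)$ tests to find and $O(1)$ operations to clear, and contributes a factor that acts on at most four coordinates. This stage costs $O(r^2)$, even with its factors multiplied out. Lemma \ref{lem:tri} bounds the rest.
\end{proof}

Each pivot depends on the ones before it, and for the real absolute value elimination with pivoting is P-complete \cite{Vavasis}. For a valuation we can find all the pivots at once.

Let $\Delta$ have dimension $n$ over its center $K$. If $x$ is a central indeterminate and $\rho$ lies in an ordered abelian group containing $\Gamma$, Gauss's lemma shows that
\begin{equation}\label{eq:gauss}
	\Big|\sum\alpha_kx^k\Big|_{\rho}=\max_k|\alpha_k|\rho^k
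\end{equation}
extends to a valuation on the division ring $\Delta(x)=\Delta\otimes_KK(x)$. We use this twice. First adjoin $t=t^{\sigma}$, with $|\alpha t^k|=(|\alpha|,k)$ in the lexicographically ordered group $\Gamma\times\mathbb{Z}$. Powers of $t$ then serve only to break ties. Let $\Gamma'$ be the divisible hull of this group; it is densely ordered and has no endpoints. Next adjoin $x$, with a value $\rho\in\Gamma'$ that we shall vary.

For a square matrix $X$ over $\Delta(t,x)$, replace each entry by its $(n\times n)$-matrix in the regular representation, and let $\mathcal N(X)\in K(t,x)$ be the determinant. Wedderburn's factorization theorem \cite[(16.9)]{Lam} says that the minimal polynomial of $\alpha$ over the center is a product of factors $X-\alpha_i$ with each $\alpha_i$ conjugate to $\alpha$. Conjugates have equal values, so $|\mathcal N(\alpha)|=|\alpha|^n$. By Lemma \ref{lem:echelon} an isometry $U$ is a product of a permutation matrix and triangular matrices with diagonal entries of value $1$. So $|\mathcal N(U)|=1$.

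\medskip
\noindent\texttt{AllPivots$(~B\in M_d(\Delta):B=sB^{\sigma t}~)$:}
\begin{enumerate}[(I)]
\item \textbf{[Break ties]} Set $w_i=2di^2+i$, $W=\diag(t^{w_i})$, and $M=WBW$. Let $M^{(i)}$ be $M$ without row-column $i$.
\item \textbf{[Expand]} For all $i$ compute, in $K[t][x]$,
\[
	\chi=\mathcal N(xI-M)=\sum_kc_kx^k,\qquad \chi_i=x^n\mathcal N(xI-M^{(i)})=\sum_kc_{ik}x^k .
\]
\item \textbf{[Find the corners]} Call $k$ a \emph{corner} if $c_k\neq0$ and $|c_k|^{l-j}>|c_j|^{l-k}|c_l|^{k-j}$ whenever $j<k<l$. For each corner form the set $\{i:|c_{ik}|<|c_k|\}$. These sets make a chain $\emptyset=S_0\subset\cdots\subset S_h$.
\item \textbf{[Eliminate]} Order the indices into the blocks $S_1,S_2-S_1,\dots,S_h-S_{h-1}$, followed by the complement of $S_h$. Apply block elimination to $B$, and split the pairs that have a diagonal entry of largest value.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii) in case {\rm(V)}]
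Consider sequential elimination in $M$ by largest entries. Every matrix that remains along the way has the form $W'B'W'$, where $B'$ remains after the same steps in $B$ and $W'$ is the corresponding part of $W$. The sum $w_i+w_j$ determines $i+j$ and $i^2+j^2$, and hence $\{i,j\}$. So if $B'\neq0$, the largest value in $W'B'W'$ occurs at a unique $R=\{i,j\}$, possibly with $i=j$, and $R$ is a pivot. It is also a pivot of $B'$. Indeed $|B'_{ij}|=\|B'\|$, and if $i<j$ then $2w_j>w_i+w_j$ forces $|B'_{jj}|<|B'_{ij}|$. By uniqueness, the multipliers in $W'B'W'$ have value less than $1$, and the matrix that remains next has strictly smaller norm.

We thus get pivots $R_1,\dots,R_h$ and a factorization
\[
	M=LDL^{\sigma t},\qquad\|L-I\|<1,
\]
where $D$ is block diagonal, its blocks on $R_1,\dots,R_h$ have norms $\pi_1>\cdots>\pi_h$, and it is zero elsewhere. We claim that step (III) finds the sets $S_a=R_1\cup\cdots\cup R_a$. Granting this, the uniqueness of block elimination shows that step (IV) computes the product of the corresponding pivot steps for $B$. That is an isometry and gives blocks of the required shape.

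Fix $0\leq a\leq h$ and take $\pi_{a+1}<\rho<\pi_a$, where $\pi_0=\infty$ and $\pi_{h+1}=0$. Let $Z$ be the block diagonal matrix equal to $-D$ on $S_a$ and to $xI$ off $S_a$. Let $E$ be the diagonal matrix equal to $0$ on $S_a$ and to $I$ off $S_a$. Write $X\equiv Y$ if $\|X-Y\|<1$. By \eqref{eq:pivot}, $xZ^{-1}\equiv E$ and $-DZ^{-1}\equiv I-E$. Therefore
\[
	xI-M=LUZL^{\sigma t},\qquad U=(xL^{-1}L^{-\sigma t}-D)Z^{-1}\equiv I .
\]
Taking $\mathcal N$ of this equation, and also inverting it, gives
\begin{equation}\label{eq:polygon}
	|\chi|_{\rho}=\kappa_a\rho^{k_a},\qquad x(xI-M)^{-1}\equiv E,
\end{equation}
where $k_a=n(d-|S_a|)$ and $\kappa_a=\prod_{j\leq a}\pi_j^{n|R_j|}$. By Jacobi's formula for the minors of an inverse, $\chi_i/\chi$ is $\mathcal N$ of the $(i,i)$ entry of $x(xI-M)^{-1}$. Hence
\begin{equation}\label{eq:member}
	|\chi_i|_{\rho}<\kappa_a\rho^{k_a}\quad(i\in S_a),\qquad|\chi_i|_{\rho}=\kappa_a\rho^{k_a}\quad(i\notin S_a).
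\end{equation}

The inequalities in step (III) say exactly that $c_kx^k$ is the strictly largest term of $\chi$ for some $\rho$, and then it is so for infinitely many $\rho$. Two different functions $\rho\mapsto\kappa\rho^k$ agree at no more than one point. Comparing \eqref{eq:gauss} with \eqref{eq:polygon}, the corners are therefore the numbers $k_a$, and $|c_{k_a}|=\kappa_a$. In the same way \eqref{eq:member} gives $|c_{ik_a}|<\kappa_a$ for $i\in S_a$ and $|c_{ik_a}|=\kappa_a$ otherwise. This proves the claim.

Step (II) asks for $d+1$ characteristic polynomials of matrices of size at most $nd$ over $K[t]$. Berkowitz's division-free algorithm uses $O(\log d)$ rounds of matrix products. All degrees in $t$ are $d^{O(1)}$, so a round takes time $O(\log d)$ on $d^{O(1)}$ processors. In step (III) replace each polynomial in $t$ by its largest term; the powers and comparisons then take time $O(\log d)$. Step (IV) takes time $O(\log^2d)$ by \eqref{eq:block}.
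\end{proof}

%----------------------------
\section{Optimal and parallel methods for Euclidean norms}\label{sec:euclid}

Now we are in case (E). We first diagonalize the positive definite matrix $TT^*$ approximately, in the sense of $\approx$. That nearly separates $T$ into pieces, each close to a multiple of a unitary matrix. Block elimination then removes the errors exactly.

The basic step treats $P+yy^*$, where $P=\diag(p_1,\dots,p_m)$ with $0<p_i\in F$, $y$ is a column over $\Delta$, and $m\leq d$. We write $\zeta_i=|y_i|^2$ for the current $y$.

\medskip
\noindent\texttt{Update$(~P,y~)$:}
\begin{enumerate}[(I)]
\item \textbf{[Merge]} Sort the $p_i$ and cut the list wherever consecutive terms have ratio at least $1+\eta$. Replace each $p_i$ by the least term in its run. On each run apply an $\eta$-isometry that leaves at most one nonzero coordinate of $y$.
\item \textbf{[Deflate]} Call $j$ \emph{small} if $\zeta_j\leq\eta^2p_j$. Call any other $j$ \emph{dominated} if $\zeta_j/p_j\leq\eta^2\zeta_k/\max(p_j,p_k)$ for some $k=k(j)$. Apply $I-E$, where $E$ has the entry $y_jy_{k(j)}^{-1}$ at $(j,k(j))$ for each dominated $j$ and is zero elsewhere. Set the small coordinates of $y$ to $0$. Keep $P$ unchanged, and continue with only the indices that are neither small nor dominated, numbered so that $p_1<p_2<\cdots$.
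\item \textbf{[Locate]} Let $\lambda_1<\lambda_2<\cdots$ be the roots of $f(\lambda)=1+\sum_i\zeta_i/(p_i-\lambda)$. Find $\hat\lambda_j\in F$ with $|\hat\lambda_j-\lambda_j|\leq2\eta|\lambda_j-p_i|$ for all $i$ and $j$.
\item \textbf{[Reweight]} Set $G=\diag(g_i)$, where
\[
	g_i\zeta_i=\prod_j(\hat\lambda_j-p_i)\Big/\prod_{j\neq i}(p_j-p_i).
\]
Apply the matrix whose rows are the vectors $q_j=y^*G(P-\hat\lambda_jI)^{-1}$, normalized, and replace $p_j$ by $\hat\lambda_j$.
\end{enumerate}

\begin{lem}\label{lem:update}
{\tt Update} finds an $O(m\eta)$-isometry $Q$ and a positive diagonal $\Lambda$ with $Q(P+yy^*)Q^*\approx_{O(m\eta)}\Lambda$. It uses $O(m^{\omega}+m^2\ell)$ operations, or parallel time $O(\ell)$ on $d^{O(1)}$ processors.
\end{lem}
\begin{proof}
In this proof $\approx$ has error $O(m\eta)$. Step (I) replaces $P$ by a matrix $\approx P$ that is scalar on each run, and so is preserved up to $\approx$ by the $\eta$-isometries. These can be written down directly. If $y_1,y_2,\dots$ are the coordinates in a run, with $y_1\neq0$, then the rows
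\[
	(\bar y_1,\bar y_2,\dots),\qquad e_k-\frac{y_k}{\zeta_1+\cdots+\zeta_{k-1}}(\bar y_1,\dots,\bar y_{k-1},0,\dots,0)\quad(k\geq2)
\]
are orthogonal, and all but the first annihilate $y$. Normalize them.

In step (II), $|E_{jk}|^2\leq\eta^2p_j/\max(p_j,p_k)$. So both $E$ and $P^{-1/2}EP^{1/2}$ have entries of absolute value at most $\eta$. Hence $I-E$ is an $O(m\eta)$-isometry and $(I-E)P(I-E)^*\approx P$. Its effect on $y$ is to clear the dominated coordinates exactly. Dropping the small coordinates changes $uy$ by at most $\sqrt m\,\eta\|uP^{1/2}\|$ for every row $u$. Since $u(P+yy^*)u^*$ is the squared length of $(uP^{1/2},uy)$, this too preserves $P+yy^*$ up to $\approx$.

The surviving indices satisfy $p_{j+1}\geq(1+\eta)p_j$ and
\begin{equation}\label{eq:survive}
	\zeta_j/p_j>\eta^2,\qquad\zeta_j/p_j>\eta^2\zeta_i/\max(p_i,p_j).
\end{equation}
The function $f$ increases between its poles and has one root $\lambda_j$ in each interval $(p_j,p_{j+1})$, the last interval being unbounded. Put $\delta=\eta^3/(4m)$. We claim that every root $\lambda$ satisfies
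\begin{equation}\label{eq:apart}
	|\lambda-p_j|\geq\tfrac{\delta}{2}\max(\lambda,p_j)\qquad\text{for all }j.
\end{equation}
Suppose that $|\lambda-p_j|\leq\eta p_j/4$. Then $|\lambda-p_i|\geq\eta\max(p_i,p_j)/4$ for $i\neq j$, and $f(\lambda)=0$ and \eqref{eq:survive} give
\[
	\frac{\zeta_j}{|\lambda-p_j|}\leq1+\sum_{i\neq j}\frac{4\zeta_i}{\eta\max(p_i,p_j)}\leq\frac{\zeta_j}{\delta p_j}.
\]
So in every case $|\lambda-p_j|\geq\delta p_j$. This proves \eqref{eq:apart} when $\lambda\leq2p_j$, and otherwise \eqref{eq:apart} is clear.

Write $f(\lambda_j)=0$ as
\[
	\sum_{i\leq j}\frac{\zeta_i}{\lambda_j-p_i}=1+\sum_{i>j}\frac{\zeta_i}{p_i-\lambda_j}.
\]
By \eqref{eq:apart} the denominators on the left lie in $[\delta\lambda_j/2,\lambda_j]$, and those on the right in $[\delta p_i/2,p_i]$. Thus
\[
	\frac{\delta}{2}a_j\leq\lambda_j\leq\frac{2}{\delta}a_j,\qquad\text{where}\quad a_j=\frac{\sum_{i\leq j}\zeta_i}{1+\sum_{i>j}\zeta_i/p_i}.
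\]
The ratio of the endpoints does not depend on the data. A trial point is compared with $\lambda_j$ by its position relative to $p_j,p_{j+1}$ and the sign of $f$. So $O(\ell)$ bisections, of cost $O(m)$ each, give $|\hat\lambda_j-\lambda_j|\leq\eta\delta\lambda_j$. By \eqref{eq:apart} this is enough for step (III). In parallel, divide the interval into $d$ parts at a time, which takes $O(\ell/\log d)$ rounds of time $O(\log d)$.

The $\hat\lambda_j$ lie in the same intervals as the $\lambda_j$, so they are positive and distinct. By partial fractions,
\[
	\prod_j\frac{\lambda_j-\lambda}{p_j-\lambda}=1+\sum_i\frac{\zeta_i}{p_i-\lambda},\qquad
	\prod_j\frac{\hat\lambda_j-\lambda}{p_j-\lambda}=1+\sum_i\frac{g_i\zeta_i}{p_i-\lambda}.
\]
Comparing residues, $g_i=\prod_j(\hat\lambda_j-p_i)/(\lambda_j-p_i)$, so $G\approx I$. The second identity gives $q_jy=-1$, and therefore
\[
	q_j(G^{-1}P+yy^*)=y^*(P-\hat\lambda_jI)^{-1}P-y^*=\hat\lambda_jq_jG^{-1}.
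\]
It follows that $q_jG^{-1}q_k^*=0$ for $j\neq k$. If $Q'$ has the normalized $q_j$ as rows, then $D=Q'G^{-1}Q'^*$ is diagonal and $D\approx I$. Hence $Q'Q'^*\approx I$ and
\[
	Q'(P+yy^*)Q'^*\approx Q'(G^{-1}P+yy^*)Q'^*=\diag(\hat\lambda_j)D\approx\diag(\hat\lambda_j).
\]
Apart from step (III), the work consists of sorting, $O(m)$ normalizations, the explicit formulas above, and $O(1)$ matrix products. All of it is within the stated bounds.
\end{proof}

\begin{lem}\label{lem:svd}
Given a nonsingular tridiagonal $(r\times r)$-matrix $T$, one can find a good $Q$ and a positive diagonal $\Lambda$ with $QTT^*Q^*\approx_{O^*(\eta)}\Lambda$, in $O(r^{\omega}+r^2\ell)$ operations or in parallel time $O(\ell\log d)$.
\end{lem}
\begin{proof}
Let $c_k$ be column $k$ of $T$. It is supported on $Y_k=\{k-1,k,k+1\}\cap[1,r]$. Put $p=\eta/\sum_{i,j}|(T^{-1})_{ij}|^2$, so that $pI+TT^*\approx_{\eta}TT^*$. For an interval $Y$ of indices, consider the matrix on $Y$ given by
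\[
	N_Y=pI+\sum_{Y_k\subseteq Y}c_kc_k^* .
\]
For a single index it is a positive scalar, and for $Y=[1,r]$ it is $pI+TT^*$. If $Y$ has halves $Y'$ and $Y''$, then $N_Y$ is $N_{Y'}\oplus N_{Y''}$ plus at most two terms $c_kc_k^*$. Treat the halves recursively, and absorb these terms one at a time by {\tt Update}, expressing each $c_k$ in the current basis. The errors add over $O(\log r)$ levels. The costs in Lemma \ref{lem:update} sum to those stated.
\end{proof}

The next lemma makes an approximate splitting exact. Its matrix $\Sigma$ is used only in the analysis and need not be defined over $F$.

\begin{lem}\label{lem:exact}
Let $M=sM^{\sigma t}$ be an $(m\times m)$-matrix cut into blocks, and let $\Sigma$ be a positive real diagonal matrix. Suppose that $X=M\Sigma^{-1}$ is a $\theta$-isometry whose entries outside the diagonal blocks have absolute value at most $\theta$, where $m^2\theta$ is below a small absolute constant. Then block elimination applies to $M$, and its matrix is an $O(m^2\theta)$-isometry. For each resulting block $M_a$, the matrix $M_a\Sigma_{aa}^{-1}$ is an $O(m\theta)$-isometry.
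\end{lem}
\begin{proof}
The part of $X$ outside the diagonal blocks has norm at most $m\theta$. So the block diagonal part is an $O(m\theta)$-isometry, and hence so is each $X_{aa}$ and each $X_{<<}$. The scaling cancels in \eqref{eq:block}: we have $M_{a<}M_{<<}^{-1}=X_{a<}X_{<<}^{-1}$, of norm $O(m\theta)$. Summing over $a$ gives $\|A-I\|=O(m^2\theta)$. Finally $M_a\Sigma_{aa}^{-1}=X_{aa}-X_{a<}X_{<<}^{-1}X_{<a}$.
\end{proof}

Call a matrix $H$ \emph{$\theta$-flat} if $H/\mu$ is a $\theta$-isometry for some real $\mu>0$, its \emph{scale}. Unless $\sigma=1$ and $s=-1$, fix $0\neq\tau\in\Delta$ with $\tau=s\tau^{\sigma}$. We may take $\tau=1$ if $s=1$, and $\tau=\alpha-\alpha^{\sigma}$ for a suitable $\alpha$ if $s=-1$.

\medskip
\noindent\texttt{DecomposeByScale$(~B\in M_d(\Delta):B=sB^{\sigma t}~)$:}
\begin{enumerate}[(I)]
\item \textbf{[Find the scales]} Reduce $B$ to $T\oplus0$ by Lemma \ref{lem:tri}. Find $Q$ and $\Lambda=\diag(\nu_i)$ by Lemma \ref{lem:svd}, sorted so that $\nu_1\geq\cdots\geq\nu_r$. Set $M=QTQ^{\sigma t}$.
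\item \textbf{[Separate the scales]} Cut the indices wherever $\nu_i\geq(1+\eta^{1/2})\nu_{i+1}$. Apply block elimination to $M$.
\item \textbf{[Split into pairs]} Make each block tridiagonal by Lemma \ref{lem:tri}. Let $t_1,t_2,\dots$ be the absolute values of its superdiagonal entries, extended by $0$ at both ends. Pair $i$ with $i+1$ if $t_i>\max(t_{i-1},t_{i+1})$, leave the other indices single, and apply block elimination.
\item \textbf{[Split the pairs]} If $\sigma=1$ and $s=-1$, halt. Otherwise, for each $(2\times2)$-block $H$ define $R(u)=\tau(Hu^{\sigma t})^*$ and find $\nu>0$ with $\nu^2\approx_{\eta}\|R(e_1)\|^2$. Let $v$ be the longer of $\nu e_1\pm R(e_1)$. Extend $v$ to a basis of $\Delta^2$, orthonormalize, and apply block elimination to $H$ in this basis, with blocks of size $1$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:main} in case {\rm(E)}]
Every step applies an exact congruence to the form. The approximations only influence which congruence is chosen. We show that each one is defined and is nearly an isometry.

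Step (I) uses good matrices. Since $Q^{\sigma t}$ is good, $MM^*\approx_{O^*(\eta)}\Lambda$. With $\Sigma=\Lambda^{1/2}$ this says that $\Sigma^{-1}M$ is good, and hence so is $X=M\Sigma^{-1}=s(\Sigma^{-1}M)^{\sigma t}$. Every row and every column of $X$ therefore has squared length $1+O^*(\eta)$. Also $|X_{ji}|^2=|X_{ij}|^2\nu_j/\nu_i$. Suppose that step (II) cuts after the index $k$. Subtracting the squared lengths of the first $k$ columns from those of the first $k$ rows gives
\begin{equation}\label{eq:balance}
	\sum_{i\leq k<j}|X_{ij}|^2\Big(1-\frac{\nu_j}{\nu_i}\Big)=O^*(\eta).
\end{equation}
Each factor in parentheses is at least $\eta^{1/2}/2$. So $|X_{ji}|\leq|X_{ij}|=O^*(\eta^{1/4})$ for $i\leq k<j$, and Lemma \ref{lem:exact} applies with $\theta=O^*(\eta^{1/4})$. Within a block the $\nu_i$ agree up to a factor $(1+\eta^{1/2})^d$. Thus the blocks left by step (II) are $O^*(\eta^{1/4})$-flat.

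Such a block remains $O^*(\eta^{1/4})$-flat when it is made tridiagonal. Call it $T'$, and let $\mu$ be its scale. The $(i,i+2)$ entry of $T'T'^*$ has absolute value $t_it_{i+1}$, so $t_it_{i+1}=O^*(\eta^{1/4})\mu^2$. The pairs chosen in step (III) are disjoint. If $i$ is not paired with $i+1$, then $t_i$ is at most one of its neighbors, and so $t_i=O^*(\eta^{1/8})\mu$. Lemma \ref{lem:exact} applies with $\Sigma=\mu I$. It leaves blocks of size at most $2$ that are $\theta$-flat for some $\theta=O^*(\eta^{1/8})$, and we may take $\theta\geq\eta$. If $\sigma=1$ and $s=-1$, these blocks are nonsingular and alternating, so they are multiples of $J$.

Otherwise let $H$ be a $(2\times2)$-block of scale $\mu$, and let $b$ be its form. As in \eqref{eq:phi}, $\langle u,R(u')\rangle=b(u,u')\bar\tau$. Since $b(u',u)\bar\tau=(\bar\tau\,b(u,u'))^{\sigma}$, the real-linear map $R$ is self-adjoint for $\re\langle\cdot,\cdot\rangle$. All its singular values are $|\tau|\mu(1+O(\theta))$, and so is $\nu$. Hence $\|R^2-\nu^2I\|=O(\theta\nu^2)$. The vectors $v_{\pm}=\nu e_1\pm R(e_1)$ then satisfy
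\[
	\|R(v_{\pm})\mp\nu v_{\pm}\|=O(\theta\nu^2).
\]
Their sum is $2\nu e_1$, so the longer one, $v$, has length at least $\nu$. Thus
\[
	|b(v,v)|\geq|\tau|^{-1}|\re\langle v,R(v)\rangle|\geq(1-O(\theta))\,\mu\|v\|^2 .
\]
In the new basis $H$ is $O(\theta)$-flat of scale $\mu$, and its first diagonal entry has absolute value at least $(1-O(\theta))\mu$. Its off-diagonal entries are therefore $O(\theta^{1/2})\mu$, and Lemma \ref{lem:exact} applies once more.

So $A$ is a product of a bounded number of $O^*(\eta^{1/16})$-isometries. For a large enough constant $C$, all the smallness conditions above hold and $\|A\|,\|A^{-1}\|\leq1+\epsilon$.

It remains to count. Lemmas \ref{lem:tri} and \ref{lem:svd} bound step (I). The later steps act on blocks whose sizes sum to $r$, and use only Lemma \ref{lem:tri}, block elimination, and orthonormalization; absolute values are compared through their squares. Sequentially they cost $O(r^{\omega}+r^2\ell)$, and multiplying out their factors adds $O(r^{\omega}\log r)$. This proves (i). In parallel the blocks are treated simultaneously, and each of the four steps takes time $O(\ell\log d)$. This proves (ii).
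\end{proof}

%----------------------------
\section{Post-processing and limits}\label{sec:adjust}

For the trivial valuation, a $(2\times2)$-block in Theorem \ref{thm:main} has $\alpha=\gamma=0$. Scaling its first row-column by $\beta^{-1}$ gives $\left[\begin{smallmatrix}0&1\\ s&0\end{smallmatrix}\right]$. This is $J$ unless $s=1\neq-1$, and then $\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$ diagonalizes it. So $O(1)$ operations per block recover the normal form of \cite{Wilson}.

Because $A$ is well conditioned, the blocks retain metric information that an arbitrary orthogonal basis loses. In case (V), \eqref{eq:pivot} shows that the norms $\|B_i\|$, each repeated according to the size of its block, are the values of the Smith invariants of $B$. In case (E) the same list, once sorted, gives every singular value of $B$ to within a factor $(1+\epsilon)^2$, by the minimax principle.

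The exceptions in the conclusion are needed. Over $\mathbb{Q}$ with the $2$-adic valuation, every isometric transform of $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ has an even diagonal and a unit determinant, so blocks of size $2$ occur even for symmetric forms. In case (E) we cannot take $\epsilon=0$, since the rational matrix $\left[\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right]$ has irrational eigenvalues. As noted in \cite{Wilson}, the exponent of matrix multiplication cannot be beaten in general, even without a condition on $A$ \cite[Theorem 16.20]{BCS}.

Finally, the hypothesis on the center in part (ii) cannot simply be dropped. Let $\Delta$ be the free skew field over $\mathbb{Q}$ on countably many variables, with the trivial valuation and with $\sigma$ reversing words. Reutenauer \cite{Reutenauer} proved that if $X$ is an $(m\times m)$-matrix of distinct variables, then every rational expression for an entry of $X^{-1}$ has at least $m$ nested inversions; see also \cite{HS}. Applying $\sigma$ does not change the number required. For $B=\left[\begin{smallmatrix}0&X\\ sX^{\sigma t}&0\end{smallmatrix}\right]$, the identity $B^{-1}=A^{\sigma t}(ABA^{\sigma t})^{-1}A$ recovers $X^{-1}$ from $A$ with one further level of inversions. So an algorithm that uses only the operations of case (V) and finitely many constants needs parallel time at least $d/2-O(1)$ over this ring.

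\end{document}
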